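# A Sharp Lower Bound for Isotropic Direct Search for Small Targets in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study direct-search methods in $\mathbb R^n$ that produce $\lambda$ samples per iteration, each by adding an isotropic vector to an earlier search point. The directions are independent, while selection and step lengths are unrestricted. The target $S$ is the $r$-neighborhood of an arbitrary compact set and lies within distance $R$ of the initial point. Let $q$ be the largest probability with which one isotropic sample around the initial point hits $S$.

Suppose that $\ln(1/q)$ grows faster than $\sqrt n\,\ln(nR/r)$ as $n\to\infty$. Then, for each fixed $\delta>0$, every such method needs $(1-\delta)\ln(1/q)/c_\lambda$ iterations, except with probability $q^{\Omega(1)}$. The constant $c_\lambda$ depends on $\lambda$ alone, with $c_1\approx0.2025$ and $c_\lambda\sim\ln\lambda$. If $\ln(1/q)$ also grows faster than $\ln(1+\lambda)\sqrt n\,\ln(nR/r)$, a method tailored to $S$ needs only $(1+o(1))\ln(1/q)/c_\lambda$ expected iterations. In this range the bound is therefore exact for every single target, whatever its shape. For halving the distance from a point with $\lambda=1$ and large $n$, it raises Jägersküpper's bound from $0.497n$ to $3.42n$.

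*Key words:* direct search, evolution strategies, hitting time, lower bounds, Ehrhard's inequality

## 1. Introduction

When a function $f\colon\mathbb R^n\to\mathbb R$ can only be evaluated, a common way to minimize it is to perturb known points at random and to keep the promising results. In high dimension, one perturbation has a tiny chance $q$ of producing an acceptable solution, so blind sampling takes about $1/q$ trials. We ask how much of this effort can be saved by selection and step-length control.

Jägersküpper (2007, Theorem 4) gave a general answer for isotropic perturbations when the aim is to approach one point. With probability $1-\mathrm e^{-\Omega(n)}$, halving the distance $b=\mathrm{poly}(n)$ times takes more than

$$b\cdot 0.69\,n/\ln(1+3\lambda) \tag{1}$$

iterations with $\lambda$ samples each. The 3 counts the alternatives that the step-length rule is allowed, and the bound deteriorates as more are admitted. Its order is tight, but its constant is not.

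We remove the restriction on the step-length rule, replace the ball around the optimum by a neighborhood of any compact set, and determine the leading constant. For independent standard normal variables $N_j$, put

$$c_\lambda:=\sup_{s_1,\dots,s_\lambda\ge0}\mathsf E\max\{0,\ s_1N_1-s_1^2/2,\ \dots,\ s_\lambda N_\lambda-s_\lambda^2/2\}. \tag{2}$$

For targets that are small in the sense of the abstract, the best possible expected number of iterations turns out to be

$$(1+o(1))\,\frac{\ln(1/q)}{c_\lambda}.$$

The lower bound is Theorem 6, and the matching upper bound is Theorem 11. The target may be elongated, curved or disconnected. To first order, its geometry matters only through $q$. Corollary 7 is the special case that sharpens (1), and Theorem 8 improves the companion bound for populations.

## 2. The Framework for the Methods and Their Targets

Earlier general bounds concentrate on convergence to a point. The number $c_1=0.2024\ldots$, attained at $s_1\approx1.224$, is the classical progress rate of the (1+1) evolution strategy on the sphere function (Rechenberg, 1973; see also Auger, Brockhoff, and Hansen, 2011). Auger and Hansen (2006) and Jebalia, Auger, and Liardet (2008) identified the optimal asymptotic convergence rates of the $(1,\lambda)$ and (1+1) strategies in fixed dimension. These are the closest sharp results we know. Thus the value of the constant for a ball is no surprise. What is new here is that the same constant governs targets of every shape, from both sides, together with a finite-time tail bound that is uniform in $\lambda$.

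For the (1+1) strategy with the 1/5 rule on the sphere function, Akimoto, Auger, and Glasmachers (2018) proved that reducing the distance to an $\varepsilon$-fraction takes at least $n\ln(1/\varepsilon)/4-1/2$ expected steps. Teytaud and Gelly (2006) and Fournier and Teytaud (2011) obtained lower bounds without isotropy, but for methods that only compare function values. Our lower bounds hold even for methods that know the target.

Throughout, $u$ is uniform on the unit sphere and $Z$ is standard normal in $\mathbb R^n$. A *method* keeps an archive, initially $\{x^{[0]}\}$, and repeats the following iteration.

1. Choose points $x_1,\dots,x_\lambda$ from the archive and lengths $\ell_1,\dots,\ell_\lambda\ge0$. The choice may be any measurable, possibly randomized, function of the history.
2. Draw fresh independent uniform directions $u_1,\dots,u_\lambda$ and add the samples $x_j+\ell_ju_j$ to the archive.

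This resembles the unary unbiased model of Lehre and Witt (2012) for bit strings. An isotropic vector is distributed as an independent random length times $u$ (Fang, Kotz, and Ng, 1990, Sec. 2.1). Hence all methods covered by (1) are included.

For a nonempty compact set $A$, write $A_r:=\{y:\operatorname{dist}(y,A)\le r\}$. A *target* is a set $S=A_r$ with $r>0$ and $x^{[0]}\notin S$. Let all of $S$ lie within distance $R$ of $x^{[0]}$, and let $T$ be the first iteration in which a sample falls into $S$. Define

$$q:=\sup_{\ell\ge0}\mathsf P\{x^{[0]}+\ell u\in S\},\qquad L:=\ln(1/q),\qquad \Lambda:=\ln(nR/r).$$

Uniform sampling from the ball of radius $R$ is isotropic, so $q\ge(r/R)^n$ and $L\le n\Lambda$. We also put

$$\ell_0:=\frac r{4\sqrt n},\qquad \varrho:=\frac r{24n}.$$

## 3. Lower Bound for Targets of Arbitrary Shape

The distance from the target is a poor measure of progress when the target has a complicated shape. We will use a potential whose logarithm must rise by about $L$, and show that it rises by at most about $c_\lambda$ per iteration. We first record that a target is easy to hit from any of its own points.

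**Lemma 1** *For $y\in S$ and $\ell\in[\ell_0,2\ell_0]$ we have $\mathsf P\{y+\ell u\in A_{r-2\varrho}\}\ge3/32$.*

PROOF. Write $y=z+he$ with $z\in A$, $|e|=1$ and $0\le h\le r$. The variable $n\langle u,e\rangle^2$ has mean 1 and second moment at most 3. By the Paley–Zygmund inequality and symmetry, $\langle u,e\rangle\le-1/(2\sqrt n)$ has probability at least $3/32$. On this event,

$$|re+\ell u|^2\le r^2-r\ell/\sqrt n+\ell^2\le r^2\Big(1-\frac3{16n}\Big)\le(r-2\varrho)^2.$$

Also $|\ell u|\le r-2\varrho$. Convexity in $h$ gives $|he+\ell u|\le r-2\varrho$. □

The constant (2) is tied to the functions

$$G_a(z):=\exp(\langle a,z\rangle-|a|^2/2),\qquad a\in\mathbb R^n.$$

Here $G_a$ is the density of $a+Z$ relative to the law of $Z$. For $|a|=s$, the variable $\ln G_a(Z)$ is distributed as $X_s:=sN_1-s^2/2$.

**Lemma 2** *Let $|a|=s$, and let $V>0$ be a random variable with $\mathsf E|V-G_a(Z)|\le1/30$. Then*

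$$\mathsf P\{\ln V\ge s^2/2-\ln2\}\ \ge\ \beta(s):=\tfrac14\mathrm e^{-s^2/2-s}.$$

*Moreover, $c_1\le c_\lambda\le\ln(1+\lambda)$, and $c_\lambda/\ln(1+\lambda)\to1$ as $\lambda\to\infty$.*

PROOF. Write $a=se$ with $|e|=1$, and put $G:=G_a(Z)$. The event $\mathcal A:=\{s\le\langle e,Z\rangle\le s+1\}$ satisfies $\mathsf E[G;\mathcal A]=\mathsf P\{0\le N_1\le1\}>0.34$. Furthermore, $\mathsf E[G;V<G/2]\le2\mathsf E|V-G|<0.07$. Hence $\mathsf E[G;\mathcal A\cap\{V\ge G/2\}]\ge1/4$. On $\mathcal A$ we have $\mathrm e^{s^2/2}\le G\le\mathrm e^{s^2/2+s}$, and the first claim follows.

Clearly $c_\lambda$ is nondecreasing. Bounding a maximum of exponentials by their sum and using Jensen's inequality gives $c_\lambda\le\ln(1+\lambda)$. Finally, fix $\gamma\in(0,1)$ and let $s^2=2(1-\gamma)\ln\lambda$. Then $\lambda\beta(s)\to\infty$, so the first claim with $V=G$ yields $c_\lambda\ge(1-\gamma-o(1))\ln\lambda$. □

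A general target can be approached in many directions at once. This leads to random variables of the form $\int G_a(Z)\,\pi(\mathrm da)$, where $\pi$ is a probability measure with bounded support. We call them *mixtures*. A mixture has mean 1, and its logarithm is a convex function of $Z$ by Hölder's inequality. Let $\Phi$ be the standard normal distribution function.

**Proposition 3** (Ehrhard, 1983) *Let $\psi\colon\mathbb R^n\to\mathbb R$ be convex and not constant, and let $F(y):=\mathsf P\{\psi(Z)\le y\}$. Then $\Phi^{-1}\circ F$ is concave on the interval $\{F>0\}$.*

In particular $F$ is log-concave, which is also true for constant $\psi$. Gozlan, Madiman, Roberto, and Samson (2017, Lemma 3.1) recall the proof. They, and independently van Handel, used the proposition to show that linear functions are extremal for a tail bound under the constraint $\mathsf E\,\mathrm e^{\psi(Z)}=1$. We use it in the same spirit for the gain from selection.

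**Lemma 4** *Independent mixtures $V_1,\dots,V_\lambda$ satisfy $\mathsf E\ln\max\{1,V_1,\dots,V_\lambda\}\le c_\lambda$.*

PROOF. We show that $X:=\ln V_1$ can be replaced by some $X_s$, independent of the other variables, without decreasing the expectation. Doing this for each variable in turn proves the lemma. If $X$ is constant, then $X=0=X_0$. Otherwise $X$ is unbounded above, by convexity.

Let $F$, $F_s$ and $H$ be the distribution functions of $X$, $X_s$ and $M:=\ln\max\{1,V_2,\dots,V_\lambda\}$. The function $J(y):=\mathrm e^{-y}H(y)$ is a product of log-concave functions. It is upper semicontinuous, vanishes for $y<0$, and tends to 0 as $y\to\infty$. So it has a maximizer $y^*\ge0$, and every nonempty set $\{J>h\}$ is an interval containing $y^*$.

We have $0<\mathsf E(\mathrm e^X-\mathrm e^{y^*})^+<1$. The function

$$s\mapsto\mathsf E(\mathrm e^{X_s}-\mathrm e^{y^*})^+=1-\mathsf E\min\{\mathrm e^{X_s},\mathrm e^{y^*}\}$$

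is continuous, vanishes at $s=0$, and tends to 1 as $s\to\infty$. Choose $s>0$ so that it equals $\mathsf E(\mathrm e^X-\mathrm e^{y^*})^+$, and put $\Gamma(y):=\mathrm e^y(F(y)-F_s(y))$. This choice and $\mathsf E\,\mathrm e^X=\mathsf E\,\mathrm e^{X_s}=1$ give

$$\int_{y^*}^\infty\Gamma=0=\int_{-\infty}^{y^*}\Gamma. \tag{3}$$

By Proposition 3, the set $\{\Gamma\ge0\}=\{y:\Phi^{-1}(F(y))\ge y/s+s/2\}$ is an interval. By (3) it meets both half-lines, so it contains $y^*$. Moving away from $y^*$ in either direction, $\Gamma$ is therefore first nonnegative and then, if at all, negative. Together with (3), this shows that $\Gamma$ has a nonnegative integral over every interval containing $y^*$. Consequently,

$$\mathsf E\max\{M,X_s\}-\mathsf E\max\{M,X\}=\int H\,(F-F_s)=\int_0^\infty\Big(\int_{\{J>h\}}\Gamma\Big)\mathrm dh\ \ge0.\qquad\square$$

Next we need a potential whose change in one step is nearly bounded by a mixture. For $n\ge4$ and a parameter $0\le K\le n/2-2$, let

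$$\nu:=n-2-K,\qquad D(y):=\sqrt{\varrho^2+|y|^2},\qquad k(y):=D(y)^{-\nu}.$$

For $K=0$ this is a smoothed Newtonian kernel. A positive $K$ makes long steps unprofitable.

**Lemma 5** *Let $u=Z/|Z|$, $y\in\mathbb R^n$ and $\ell\ge0$. Put $\eta:=\ell^2/D(y)^2$ and $Q:=k(y+\ell u)/k(y)$. For any value of $\varrho>0$ the following hold.*

*(a) $\mathsf EQ\le\exp(-K\min\{\eta,1\}/16)$.*

*(b) If $\eta\le1/4$ and $a:=-\sqrt n\,\ell y/D(y)^2$, then the mixture $V:=1-\frac\nu n+\frac\nu nG_a(Z)$ satisfies*

$$\mathsf E(Q-V)^+\le\sqrt n\,\eta+4\sqrt\eta.$$

PROOF. (a) Differentiation and $\nu\ge n/2$ give

$$\Delta k=-\nu D^{-\nu-2}\big(n-(\nu+2)|y|^2/D^2\big)\le-\frac{nK}{2D^2}\,k.$$

Let $m(\ell):=\mathsf E\,k(y+\ell u)$. By the divergence theorem, $m'(\ell)$ is $\ell/n$ times the mean of $\Delta k$ over the ball of radius $\ell$ around $y$. Thus $m$ is nonincreasing, and the mean of $k$ over this ball is at least $m(\ell)$. If $\ell\le D(y)$, then $D\le2D(y)$ on the ball, and so

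$$m'(\ell)\le-\frac{K\ell}{8D(y)^2}\,m(\ell).$$

Integration proves (a) for $\ell\le D(y)$. Monotonicity covers larger $\ell$.

(b) Put $v:=a/\sqrt n$, so that $|v|^2\le\eta$. Then

$$D(y+\ell u)^2/D(y)^2=1+\eta-2\langle v,u\rangle\ge|u-v|^2.$$

By concavity of the power $\nu/n$,

$$Q\le|u-v|^{-\nu}\le1-\frac\nu n+\frac\nu n|u-v|^{-n}.$$

The Poisson kernel $P(u):=(1-|v|^2)|u-v|^{-n}$ has mean 1. Its $L^1$-distance from $|u-v|^{-n}$ is thus $|v|^2/(1-|v|^2)\le\sqrt\eta$. It remains to compare $P(z/|z|)$ with $G_a(z)$. Both are probability densities relative to the law of $Z$.

Let $X:=a+Z$, and let $\chi$ be an independent chi-squared variable with two degrees of freedom. For $h>0$, completing the square gives

$$\mathsf E\big[X\mathrm e^{-h|X|^2}\big]=\frac a{1+2h}\,\mathsf E\,\mathrm e^{-h|X|^2}=a\,\mathsf E\,\mathrm e^{-h(|X|^2+\chi)}.$$

Integrating against $\mathrm dh/\sqrt{\pi h}$ yields $\mathsf E[X/|X|]=a\,\mathsf E(|X|^2+\chi)^{-1/2}$. By Jensen's inequality,

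$$\mathsf E\langle v,X/|X|\rangle\ge\frac{\sqrt n\,|v|^2}{\sqrt{n+2+n|v|^2}}\ge|v|^2\Big(1-\frac1n-\frac{|v|^2}2\Big).$$

We also have $\mathsf E\ln G_a(X)=n|v|^2/2$ and $-\ln P(u)\le2|v|^2+n|v|^2/2-n\langle v,u\rangle$. The relative entropy of the two densities is therefore

$$\mathsf E\ln G_a(X)-\mathsf E\ln P(X/|X|)\le3|v|^2+n|v|^4/2.$$

Pinsker's inequality gives $\mathsf E|G_a(Z)-P(u)|\le\sqrt{6\eta}+\sqrt n\,\eta$, and (b) follows. □

We now define the potential

$$U(x):=\int_Sk(x-z)\,\mathrm dz=\omega\int_0^\infty(1+\varrho^2/\ell^2)^{-\nu/2}\,\ell^{K+1}\,\mathsf P\{x+\ell u\in S\}\,\mathrm d\ell,$$

where $\omega$ is the area of the unit sphere. The second form shows $U(x^{[0]})\le\omega qR^{K+2}$. For $\ell\ge\ell_0$ we have $\varrho^2/\ell^2\le1/(36n)$, so the first factor of the integrand is at least $\mathrm e^{-1/72}$. Integrating over $[\ell_0,2\ell_0]$ and using Lemma 1 gives $U\ge\omega\ell_0^{K+2}/11$ on $S$. Hence, for $n\ge16$,

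$$\frac{U(x^{[0]})}{\inf_SU}\le11\,q\,\mathrm e^{(K+2)\Lambda}. \tag{4}$$

To bound the growth of $U$, fix $\delta\in(0,1)$. By Lemma 2 there is $\lambda_0\ge1$ such that $\ln(1+\lambda)\le(1+\delta)c_\lambda$ for $\lambda>\lambda_0$. Put

$$\theta:=\frac{\delta c_1}{2+2\lambda_0},\qquad \eta_0:=\frac\theta{2\sqrt n},\qquad K:=\frac{16\ln(1/\theta)}{\eta_0}.$$

Then $K=O(\sqrt n)$. Let $n\ge16$ be so large that $K\le n/2-2$ and $4\sqrt{\eta_0}\le\theta/2$.

For any $x$ and $\ell$, the ratio $U(x+\ell u)/U(x)$ is the average of

$$Q_z:=k(x-z+\ell u)/k(x-z)$$

under the probability measure $k(x-z)\,\mathrm dz/U(x)$ on $S$. If $\ell^2/D(x-z)^2\le\eta_0$, let $V_z$ be the mixture from Lemma 5(b). Otherwise let $V_z:=1$ and apply Lemma 5(a). In both cases $\mathsf E(Q_z-V_z)^+\le\theta$. The average $V$ of the $V_z$ is again a mixture, and

$$\mathsf E\,\frac{U(x+\ell u)}{U(x)}\le1,\qquad \mathsf E\Big(\frac{U(x+\ell u)}{U(x)}-V\Big)^+\le\theta. \tag{5}$$

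Let $U^{[i]}$ be the largest potential in the archive after $i$ iterations. Condition on the history up to and including the choice of the $x_j$ and $\ell_j$ in iteration $i$. Since $U(x_j)\le U^{[i-1]}$,

$$\frac{U^{[i]}}{U^{[i-1]}}\le Y:=\max\Big\{1,\ \max_j\frac{U(x_j+\ell_ju_j)}{U(x_j)}\Big\}.$$

By (5), $\mathsf EY\le1+\lambda$. The function $\ln\max\{1,\cdot\}$ is nondecreasing and 1-Lipschitz, so (5) and Lemma 4 also give $\mathsf E\ln Y\le c_\lambda+\lambda\theta$.

If $\lambda>\lambda_0$, Jensen's inequality yields $\mathsf EY^\theta\le(1+\lambda)^\theta\le\mathrm e^{\theta(1+\delta)c_\lambda}$. If $\lambda\le\lambda_0$, we use $\mathrm e^{\theta y}\le1+\theta y+\theta^2\mathrm e^y$ for $y\ge0$, which follows from the power series. It gives

$$\mathsf EY^\theta\le1+\theta c_\lambda+\theta^2(1+2\lambda_0)\le\mathrm e^{\theta(1+\delta)c_\lambda}.$$

By induction, $\mathsf E(U^{[i]})^\theta\le U(x^{[0]})^\theta\,\mathrm e^{\theta(1+\delta)c_\lambda i}$. On the event $T\le i$ we have $U^{[i]}\ge\inf_SU$. Markov's inequality and (4) now complete the proof of our main result.

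**Theorem 6** *For every $\delta\in(0,1)$ there are $C,\theta>0$, depending only on $\delta$, with the following property. For all $n\ge C$ and $\lambda\ge1$, every method and every target as in Section 2, and all $i\ge0$,*

$$\mathsf P\{T\le i\}\le\exp\Big(-\theta\big[\,L-C\sqrt n\,\Lambda-(1+\delta)\,c_\lambda\,i\,\big]\Big).$$

To compare this with (1), let $A=\{x^*\}$, $d:=|x^{[0]}-x^*|$, $r=\varepsilon d$ and $R=2d$, where $0<\varepsilon\le1/2$. Lemma 5(a) with $K=0$, Markov's inequality and the limit $\varrho\to0$ show $q\le\varepsilon^{n-2}$.

Conversely, for $\ell=d\sqrt{1-\varepsilon^2}$ the successful directions form a cap whose base is an $(n-1)$-dimensional ball of radius $\varepsilon$. If $v_n$ is the volume of the unit ball, this gives $q\ge\varepsilon^{n-1}v_{n-1}/(nv_n)\ge\varepsilon^{n-1}/(2n)$. Thus, uniformly in $\varepsilon$,

$$L=(1+o(1))\,n\ln(1/\varepsilon),\qquad \sqrt n\,\Lambda=o(L).$$

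For $i=(1-\delta)n\ln(1/\varepsilon)/c_\lambda$ and large $n$, the bracket in Theorem 6 is at least $\frac12\delta^2n\ln(1/\varepsilon)$. This proves the following.

**Corollary 7** *For every $\delta\in(0,1)$ there are $n_0,\theta'>0$ such that, for all $n\ge n_0$, $\lambda\ge1$ and $0<\varepsilon\le1/2$, the following holds. With probability at least $1-\varepsilon^{\theta'n}$, a method needs more than*

$$(1-\delta)\,n\ln(1/\varepsilon)/c_\lambda$$

*iterations to reduce the distance from a given point $x^*\ne x^{[0]}$ to an $\varepsilon$-fraction. In particular, for $\lambda=1$ and large $n$, any number $b\ge1$ of halvings takes more than $3.42\,bn$ iterations with probability $1-\mathrm e^{-\Omega(bn)}$.*

Since $c_\lambda\le\ln(1+\lambda)$, a small $\delta$ gives a larger bound than (1) for every $\lambda$. In addition, $b$ is unrestricted and the failure probability falls exponentially in $b$.

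### Populations with Randomized Parent Selection

Now let the archive start with $\mu$ points. Assume that, given the history, each archive entry is used at most $p\lambda$ times in expectation in the next iteration. For example, uniform selection from a population of size $\mu$ allows $p=1/\mu$.

Take $K=0$ and consider the sum of $U$ over all archive entries. By Lemma 5(a), its expectation grows by a factor of at most $1+p\lambda$ per iteration. Markov's inequality and (4) then bound the probability of reaching $S$. For a ball around $x^*$, the same argument applies to $k(\cdot-x^*)$ in place of $U$, and we may let $\varrho\to0$. We obtain:

**Theorem 8** *Under this assumption, let $q$ and $R$ be the largest of the respective values for the $\mu$ initial points. Then, for $n\ge16$,*

$$\mathsf P\{T\le i\}\le11\,\mu\,q\,(nR/r)^2\,(1+p\lambda)^i.$$

*If $n\ge4$, all initial points have distance at least $d$ from $x^*$, and $S$ is the ball of radius $\varepsilon d$ around $x^*$, then*

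$$\mathsf P\{T\le i\}\le\mu\,\varepsilon^{n-2}(1+p\lambda)^i.$$

This replaces the denominator $\ln(1+6p\lambda)$ in Theorem 6 of Jägersküpper (2007) by $\ln(1+p\lambda)$, and it does so for arbitrary step-length rules.

## 4. Matching Upper Bound

We construct a method that keeps one candidate solution $x$ and a variance budget $t$. Put

$$S':=A_{r-\varrho},\qquad g(x,t):=\mathsf P\{x+\sqrt t\,Z\in S'\}.$$

Climbing $\ln g$ while spending the budget is the idea behind Doob's conditioning of Brownian motion and the drift of Föllmer (1985). For an irregular target, however, one step can change $g$ in a way that is far from any single $G_a$. We therefore regularize by a sup-convolution (cf. Lasry and Lions, 1986). Fix $\delta\in(0,1)$, put $\gamma:=\delta/10$ and $\kappa:=1+1/\gamma$, and define

$$\Psi(x,t):=\max_{w\in\mathbb R^n}\Big[\ln g(x+w,t)-\frac{|w|^2}{2\gamma t}\Big]\le0.$$

The maximum exists because $g$ is continuous with values in $(0,1]$. We always use the lexicographically first maximizer, which is a measurable choice.

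**Lemma 9** *For every $x$ and $t>0$ there is a vector $b$ with the following property. If $0<\eta\le1/(4\kappa\sqrt n)$ and $a:=\sqrt\eta\,b$, then*

$$\Psi\big(x+\sqrt{\eta t}\,Z,\,(1-\eta)t\big)-\Psi(x,t)\ge\ln V(Z)-\gamma|a|^2$$

*for a positive function $V$ with $\mathsf E|V(Z)-G_a(Z)|\le4\kappa\eta\sqrt n$.*

PROOF. Let $w$ be the maximizer for $(x,t)$. Put $x':=x+w$, $b:=w/(\gamma\sqrt t)$ and

$$V(z):=g\big(x'+\sqrt{\eta t}\,z,\,(1-\eta)t\big)\big/g(x',t).$$

If we use the same $w$ after the step, the penalty rises by $\gamma\eta|b|^2/(2(1-\eta))\le\gamma|a|^2$. This proves the first inequality.

Let $W$ be a standard normal vector conditioned on $x'+\sqrt t\,W\in S'$. For every $\xi\in\mathbb R^n$, the maximality of $w$ gives

$$\mathsf E\,\mathrm e^{\langle\xi,W\rangle-|\xi|^2/2}=\frac{g(x'+\sqrt t\,\xi,t)}{g(x',t)}\le\mathrm e^{\langle\xi,b\rangle+|\xi|^2/(2\gamma)}.$$

So $Y:=W-b$ satisfies

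$$\mathsf E\,\mathrm e^{\langle\xi,Y\rangle}\le\mathrm e^{\kappa|\xi|^2/2}\quad\text{for all }\xi. \tag{6}$$

Let $Z'$ be an independent standard normal vector. By Bayes' formula, $V$ is the density of $\sqrt\eta\,W+\sqrt{1-\eta}\,Z'$ relative to the law of $Z$. Translating by $-a$, we see that $\mathsf E|V(Z)-G_a(Z)|$ is the $L^1$-distance between the laws of $\sqrt\eta\,Y+\sqrt{1-\eta}\,Z'$ and $Z$. We compare both with the law of $\sqrt{1-\eta}\,Z'$.

For the first comparison we use the standard second-moment computation for Gaussian mixtures (cf. Ingster and Suslina, 2003). Let $Y'$ be an independent copy of $Y$ and $\zeta:=\eta/(1-\eta)\le2\eta$. The chi-squared divergence equals $\mathsf E\,\mathrm e^{\zeta\langle Y,Y'\rangle}-1$. Two applications of (6) give

$$\mathsf E\,\mathrm e^{\zeta\langle Y,Y'\rangle}\le\mathsf E\,\mathrm e^{\kappa\zeta^2|Y|^2/2}=\mathsf E\,\mathrm e^{\sqrt\kappa\,\zeta\langle Y,Z'\rangle}\le\mathsf E\,\mathrm e^{\kappa^2\zeta^2|Z'|^2/2}=(1-\kappa^2\zeta^2)^{-n/2}.$$

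As $n\kappa^2\zeta^2\le1/4$, the divergence is at most $2n\kappa^2\zeta^2\le8n\kappa^2\eta^2$. By the Cauchy–Schwarz inequality, the first distance is at most $3\kappa\eta\sqrt n$.

The relative entropy of $\sqrt{1-\eta}\,Z'$ with respect to $Z$ is $\frac n2(-\eta-\ln(1-\eta))\le n\eta^2/2$. By Pinsker's inequality, the second distance is at most $\eta\sqrt n$. □

The initial budget can be chosen so that $\Psi$ starts not far below $-L$.

**Lemma 10** *For all sufficiently large $n$ there is $t_0\in(0,R^2]$ with $\Psi(x^{[0]},t_0)\ge-L-2\Lambda$.*

PROOF. Take a step of fixed length that hits $S$ with probability at least $q/2$, followed by an independent step of length $\ell_0$. Their sum is isotropic. By Lemma 1 it hits $A_{r-2\varrho}$ with probability at least $q/22$. Hence some fixed length $\ell^*\in(0,R]$ does so too. Every length in $[\ell^*,\ell^*(1+\varrho/R)]$ then hits $S'$ with probability at least $q/22$.

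By Chebyshev's inequality, $|Z|\in[\sqrt n/2,2\sqrt n]$ with probability at least $1/2$. This range is covered by at most $3R/\varrho$ intervals $[h,h(1+\varrho/R)]$ with $h\ge\sqrt n/2$. One of them has probability at least $\varrho/(6R)$. For its left endpoint $h$, put $t_0:=(\ell^*/h)^2\le R^2$. Then

$$g(x^{[0]},t_0)\ge\frac{q\varrho}{132R}=\frac{q\,\mathrm e^{-\Lambda}}{3168}.$$

The claim follows from $\Psi\ge\ln g$ and $\mathrm e^\Lambda\ge n$. □

We now choose the parameters of the method. Until further notice, assume $\lambda\le\mathrm e^n$. All implied constants depend only on $\delta$.

There is $\lambda_1\ge1$ such that, for $\lambda>\lambda_1$, the number $s:=\sqrt{2(1-\gamma)\ln\lambda}$ satisfies

$$1-(1-\beta(s))^\lambda\ge1-\gamma,\qquad(\tfrac12-\gamma)s^2-\ln2\ge(1-4\gamma)c_\lambda. \tag{7}$$

For these $\lambda$, let $s_1=\dots=s_\lambda=s$. For each $\lambda\le\lambda_1$, fix $s_1,\dots,s_\lambda>0$ with

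$$\mathsf E\max\Big\{0,\ \max_j\big(s_jN_j-(\tfrac12+\gamma)s_j^2\big)\Big\}\ge(1-2\gamma)c_\lambda. \tag{8}$$

This is possible because, by rescaling the $s_j$, the supremum of the left side is $c_\lambda/(1+2\gamma)$. In both cases write $\bar s:=\max_js_j$. By (7), the infimum $\beta_0$ of $1-(1-\beta(\bar s))^\lambda$ over all $\lambda$ is positive. Put

$$\tau:=\frac{\gamma c_1}{\lambda_1}<\frac1{30},\qquad\bar\eta:=\frac\tau{4\kappa\sqrt n},\qquad B:=\frac{1+c_\lambda/\beta_0}{\bar\eta}=O(c_\lambda\sqrt n),$$

and define the score

$$\Xi(x,t):=\Psi(x,t)+B\ln(t_0/t).$$

The method starts from $(x^{[0]},t_0)$. In state $(x,t)$, with $b$ as in Lemma 9, it does the following.

1. If $\bar\eta|b|^2\ge\bar s^2$, set $\eta_j:=s_j^2/|b|^2$ for all $j$. Otherwise set $\eta_j:=\bar\eta$ for all $j$.
2. Generate the pairs $(x+\sqrt{\eta_jt}\,Z_j,\,(1-\eta_j)t)$ with independent standard normal vectors $Z_j$.
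3. Among these pairs and $(x,t)$, keep one with the highest score.

The score never decreases. We claim that its expected increase in each iteration is at least $(1-5\gamma)c_\lambda$. Since $\eta_j\le\bar\eta$, Lemma 9 applies to every sample, with $L^1$-error at most $\tau$. There are three cases.

- Let $\bar\eta|b|^2\ge\bar s^2$ and $\lambda\le\lambda_1$. Then sample $j$ has $|a|=s_j$. By (8) and the Lipschitz property of $\ln\max\{1,\cdot\}$, the expected increase is at least $(1-2\gamma)c_\lambda-\lambda\tau\ge(1-3\gamma)c_\lambda$.
- Let $\bar\eta|b|^2\ge\bar s^2$ and $\lambda>\lambda_1$. By Lemma 2 and (7), the increase is at least $(1-4\gamma)c_\lambda$ with probability at least $1-\gamma$.
- Let $\bar\eta|b|^2<\bar s^2$. Then $|a|<\bar s$. By Lemma 2, with probability at least $\beta_0$ some sample lowers $\Psi$ by at most $\ln2$. That sample raises the score by at least $B\bar\eta-\ln2\ge c_\lambda/\beta_0$.

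This proves the claim. Let $T'$ be the first iteration after which $t\le t_0\mathrm e^{-10\Lambda}$. One iteration at most halves $t$, so $\Xi\le11B\Lambda$ up to and including time $T'$. Summing the expected increases and using Lemma 10, we get for every $i$

$$(1-5\gamma)\,c_\lambda\,\mathsf E\min\{T',i\}\le L+2\Lambda+11B\Lambda.$$

Hence $\mathsf ET'\le(1+\delta)L/c_\lambda+O(\sqrt n\,\Lambda)$.

It remains to show that the candidate solution $x$ lies in $S$ at time $T'$. We have $L\le n\Lambda$ and $B=O(n^{3/2})$. Since the score has not decreased, for large $n$

$$-\Psi(x,t)\le L+2\Lambda+11B\Lambda\le n^2\Lambda.$$

The maximizer $w$ therefore satisfies $|w|^2\le tn^2\Lambda$ and $g(x+w,t)\ge\mathrm e^{-n^2\Lambda}$. Let $h:=\operatorname{dist}(x+w,S')$. Markov's inequality for $\mathrm e^{|Z|^2/4}$ gives $g(x+w,t)\le2^{n/2}\mathrm e^{-h^2/(4t)}$, so $h^2\le8tn^2\Lambda$. Altogether,

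$$\operatorname{dist}(x,S')\le4n\sqrt{t\Lambda}\le4nR\sqrt\Lambda\,\mathrm e^{-5\Lambda}=4r\sqrt\Lambda\,\mathrm e^{-4\Lambda}\le4r/n^3\le\varrho.$$

Thus $x\in S$ and $T\le T'$.

Finally, if $\lambda>\mathrm e^n$, the method ignores all but $\lambda':=\lfloor\mathrm e^n\rfloor$ samples. Then $L/c_{\lambda'}=O(\Lambda)$ by Lemma 2, which the error term absorbs. We have proved:

**Theorem 11** *For every $\delta\in(0,1)$ there is $C$ such that, for all $n\ge C$, all $\lambda\ge1$ and every target $S$ as in Section 2, some method satisfies*

$$\mathsf ET\le(1+\delta)\,L/c_\lambda+C\sqrt n\,\Lambda.$$

*The method depends on $S$, keeps one candidate solution, and uses isotropic Gaussian steps.*

Applying Theorem 6 with $i=(1-\delta)L/c_\lambda$ and then letting $\delta$ decrease, we see that the two bounds meet.

**Corollary 12** *Let $n\to\infty$, and let the target and $\lambda$ depend on $n$ in any way.*

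*(a) If $\sqrt n\,\Lambda=o(L)$, then for each fixed $\delta\in(0,1)$ every method needs more than $(1-\delta)L/c_\lambda$ iterations with probability $1-q^{\Omega(1)}$.*

*(b) If $\ln(1+\lambda)\sqrt n\,\Lambda=o(L)$, then the infimum of $\mathsf ET$ over all methods is $(1+o(1))\ln(1/q)/c_\lambda$.*

## 5. Discussion and Conclusion

Corollary 12 reduces a control problem with unlimited memory to a question about one sample. It applies, for instance, whenever $R/r$ and $\lambda$ are polynomial in $n$ and $q\le\exp(-n^{0.51})$. For $\lambda=1$, ideal selection and step-length control turn the $1/q$ trials of blind search into about $4.94\ln(1/q)$ trials.

Simple estimates of $q$ now give sharp runtimes. Suppose that $A$ consists of $\mathrm e^{o(n)}$ optima, each at distance $d$ from the start, and that $r=d/2$. The union bound gives $L=(1+o(1))\,n\ln2$. So these optima, however they are arranged, cannot be approached faster to first order than a single one.

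For a ball and $\lambda=1$, the constant is best possible even under the three-way step-length rule assumed in (1). To see this, let $s$ attain $c_1$, fix a large $M$, and write $d$ and $d'$ for the distances of the candidate and the sample from $x^*$. Use steps of length $\sigma$, starting with $\sigma=sd/\sqrt n$. Accept a sample if $0\le n\ln(d/d')\le M$, and then multiply $\sigma$ by $\mathrm e^{-M/n}$ if $\sigma\sqrt n/d$ has risen above $s$. This keeps $\sigma\sqrt n/d$ in $[s\mathrm e^{-M/n},s]$, so $n\ln(d/d')$ converges in law to $X_s$, uniformly over the states. Hence $-n\ln d$ has increments in $[0,M]$ with mean $\mathsf E[X_s;0\le X_s\le M]+o(1)$. This expectation tends to $c_1$ as $M\to\infty$, and summing the increments gives the claim.

Theorem 11 shows that no better lower bound holds in our framework in the range of Corollary 12(b). It is not a black-box algorithm for an unknown target: the method uses knowledge of $S$, and it may give the samples of one iteration different variances. We do not claim that the error term $\sqrt n\,\Lambda$ or the constant in Theorem 8 is optimal. Recombination, correlated directions and covariance adaptation lie outside the framework.
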